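# Preventing and Causing Reward Hacking via Online Debiasing

Claude

*Autonomous unpublished manuscript*

**Abstract.** World Model RL (WMRL) trains an agent on predicted scores, recalibrates them by isotonic regression on a stream of real executions, and gives those executions a weight $\lambda$ in the gradient. We ask how much weight makes this loop safe, and how the answer depends on the quality of the world model. In the worst case it does not depend on it at all. Let $\chi$ be the correlation between the true score and the change in log-likelihood along the true gradient. With on-policy calibration, the exact threshold is $\lambda^\star=(1-\chi)/(1+\chi)$. Above it, no world model can lower the true score. Below it, an *unbiased* world model with arbitrarily small errors can take the score from $1-\varepsilon$ to $\varepsilon$, although training on its raw predictions would be harmless. Calibrating on the whole history only delays the collapse. With i.i.d. noise of size $\sigma$, the worst-case loss at time $t$ grows as $\sigma\log(\sigma t)$ until it reaches the floor associated with a bias of size $\sigma$, and we prove matching bounds.

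## 1 Introduction

A world model predicts the score that a solution would receive if it were executed. WMRL [1] uses such predictions as rewards and still executes a few *anchor* groups, which serve two purposes. Online Debiasing fits a monotone map from predicted to true scores on them. Inverse-Variance Denoising mixes their gradient into the update, with a weight chosen to minimize variance.

The first mechanism closes a loop. The map is fit on the policy's own samples, so the reward of a fixed trajectory moves whenever the policy does. Training then need not ascend any fixed objective. This raises two questions:

> **(i)** *How much anchor weight keeps the loop from lowering the true score, and does a better world model need less?*
>
> **(ii)** *When the weight is too small, how much can the loop lose, and how fast?*

The answer to **(i)** is a threshold set by the policy alone. Calibration confines every world model to one sphere in $L^2$, determined by the true score, which limits the harm that the worst one can do. An almost perfect world model can be moved to the most harmful point of that same sphere.

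The answer to **(ii)** comes from a cycle of policies around which the recalibrated reward registers a gain. Each lap pays for a real loss of the order of the noise. A long calibration memory makes each lap slower than the last by only a constant factor.

The contributions are as follows.

- We find the exact safe anchor weight. It is the same for arbitrary world models as for unbiased, arbitrarily accurate ones (Theorem 1).
- Above this weight, we prove that sampled WMRL has no bias floor, with no assumption on the world model (Theorem 2).
- We determine the worst-case loss under i.i.d. noise up to constants. The lower bound holds for the sampled algorithm, and shows that the convergence theorem of [1] fails for the calibrator defined there (Theorem 3).

## 2 Related Work

**Calibrated rewards.** Isotonic calibration [2] is used to evaluate policies with LLM judges [3] and to train them in [1], the closest work. The analysis in [1] assumes that the bias is a monotone distortion of the true score. Dandapanthula et al. [4] bound the regret of training on a recalibrated judge by its error and a coverage factor. Gauthier et al. [5] study collapse when a reward model is retrained on the policy's outputs. In our lower bounds the reward model is frozen and already unbiased, and the calibration step alone causes the collapse. The static fact behind this is known: an imperfect calibrated predictor is biased conditionally on the truth [6].

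**Optimizing an imperfect reward.** Over all stochastic policies, nontrivial fixed proxies are hackable unless they rank policies as the true reward does [7]. Positive results assume that the proxy is correlated with the truth [8] or bound its gradient bias [9]. Others change the update, using a control variate [10] or a projected audit gradient [11]. Our positive results keep the update of [1] and replace assumptions on the proxy by a condition on the policy, which we show to be sharp. Convergence to the worst policy is known for greedy updates with approximate values [12] and for mismatched discounting [13]. Neither is present here. A refitted critic gives exact gradients if its features are compatible with the policy [14], which a scalar calibrator generally is not.

## 3 Method

### 3.1 Preliminaries

As in the analysis of [1], we consider one task. A policy $\pi_\theta$ produces a trajectory $\tau$ with true score $r(\tau)\in[0,1]$. Write
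$$J(\theta)=\mathbb E_\theta[r],\qquad s=\nabla_\theta\log\pi_\theta(\tau),\qquad \nabla J=\mathbb E_\theta[rs].$$
A *world model* is any randomized map from $\tau$ to a prediction $\hat r\in\mathbb R$. It is *unbiased* if $\mathbb E[\hat r\mid\tau]=r(\tau)$, and *$\sigma$-accurate* if $|\hat r-r|\le\sigma$. Let $P_\theta$ be the law of $(\hat r,r)$.

The *isotonic fit* to a law of $(\hat r,r)$ is the nondecreasing $f$ that minimizes $\mathbb E(f(\hat r)-r)^2$. This is Equation (4) of [1]. We extend $f$ in any way to a nondecreasing map $\mathbb R\to[0,1]$.

### 3.2 Training with a Recalibrated Reward

Each step samples a fixed number of groups of $n\ge2$ trajectories, and a fixed positive number of them are anchors. A group with rewards $R_i$ gives the estimate $\frac1n\sum_i(R_i-\bar R)s_i$. Anchor groups use $R=r$. The others use $R=f_t(\hat r)$, where $f_t$ is the isotonic fit to the anchor pairs of the previous $\min(t,W)$ steps. The choice $W=\infty$ keeps the whole history.

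The update is $\theta_{t+1}=\theta_t+\gamma\hat g_t$. Here $\hat g_t$ gives weight $\lambda_t$ to the mean anchor estimate and $1-\lambda_t$ to the mean of the others. The weight may be any function of earlier steps. By [1, Lemma 10(i)],
$$\mathbb E_t[\hat g_t]=\Big(1-\frac1n\Big)G_{\lambda_t}(\theta_t,f_t),\qquad G_\lambda(\theta,f):=\mathbb E_\theta\big[(\lambda r+(1-\lambda)f(\hat r))\,s\big].\tag{1}$$

We also study two mean flows $\dot\theta=G_\lambda(\theta,f_t)$. The *fresh flow* fits $f_t$ to $P_{\theta(t)}$. The *pooled flow* fits it to $\frac1t\int_0^tP_{\theta(u)}\,du$. Claims about a flow apply to every solution.

### 3.3 Discussion

With an unbiased world model and no recalibration, $G_\lambda=\nabla J$. To see what recalibration changes, take two trajectories whose predictions overlap. The fit values the pair correctly on average, but understates the difference between its members.

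Now let the policy shift toward the worse member while the pair has large mass, move mass out of the pair, shift back, and move the mass in again. The true score returns to its starting value. The calibrated reward has understated a large loss and a small gain, so it records a profit. That profit can cover a real loss elsewhere.

## 4 Theoretical Analysis

We give the threshold in Section 4.2 and the loss bounds in Section 4.3. All proofs are in Appendix A.

### 4.1 Setup

Define the *alignment* of the policy by
$$\chi(\theta):=\operatorname{Corr}_\theta\big(r,\ \nabla J\cdot s\big)=\frac{\|\nabla J\|^2}{\sqrt{\operatorname{Var}(r)\;\nabla J^\top\mathcal F\,\nabla J}},\qquad \mathcal F:=\mathbb E_\theta[ss^\top],$$
with $\chi(\theta)=1$ if $\nabla J=0$. It does not involve the world model. Put
$$\lambda^\star(\chi):=\frac{1-\chi}{1+\chi}.$$

**Assumption 1 (Regularity).** On a convex set $\Theta$ containing the iterates, $J$ is $L$-smooth and $\|s\|\le M$. In statements involving $\mu$, also $\|\nabla J\|^2\ge2\mu(J^\star-J)$ on $\Theta$, where $J^\star=\sup J$.

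This is the assumption of [1], restricted to $\Theta$. Some restriction is necessary: if it held everywhere, gradient descent from a suboptimal point would send the bounded function $J$ to $-\infty$.

### 4.2 The Effect of the Anchor Weight

> **Theorem 1 (Exact safe weight).** Let $\chi,\lambda\in(0,1)$.
>
> **(a)** If $\lambda\ge\lambda^\star(\chi)$, then for every world model the fresh flow satisfies, wherever $\chi(\theta)\ge\chi$,
> $$\frac{dJ}{dt}\ge\alpha\|\nabla J\|^2,\qquad \alpha:=\frac12\Big(1+\lambda-\frac{1-\lambda}{\chi}\Big)\ge0 .$$
>
> **(b)** If $\lambda<\lambda^\star(\chi)$, then for all $\varepsilon,\sigma\in(0,\frac14)$ there are a log-linear policy, a score linear in its features, and an unbiased $\sigma$-accurate world model for which the fresh flow goes from $J\ge1-\varepsilon$ to $J\le\varepsilon$, with $\chi(\theta)\ge\chi$ throughout.

Both halves are effects of recalibration. Without it, the world model in (b) gives the true gradient. Without it, (a) also fails for every $\lambda<1$, even at alignment one: take two trajectories with nearly equal scores, and predict $1$ for the worse and $0$ for the better.

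Call the score *realizable* if $r-J(\theta)$ is a linear function of $s$. This holds for tabular softmax policies and for the policy in (b).

**Corollary 1.** Let $\kappa>1$. Over realizable problems in which the nonzero eigenvalues of $\mathcal F$ differ by a factor of at most $\kappa$, both halves of Theorem 1 hold with
$$\lambda^\star=\Big(\frac{\sqrt\kappa-1}{\sqrt\kappa+1}\Big)^2 .$$

For scale, one anchor group in eight with the weight bounds of [1] gives $\lambda\in[1/8,\,4/11]$. The two endpoints protect condition numbers up to about $4.4$ and $16.3$.

The positive half survives sampling.

> **Theorem 2 (Convergence with any world model).** Let Assumption 1 hold, let $\chi(\theta)\ge\chi$ on $\Theta$, and let $\lambda_t\ge\lambda>\lambda^\star(\chi)$. For every world model and every $T>W$,
> $$\frac1{T-W}\sum_{t=W}^{T-1}\mathbb E\|\nabla J(\theta_t)\|^2\le\frac4{\alpha\gamma(T-W)}+O(\mathcal E),$$
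> $$\mathcal E:=\underbrace{\frac{M^2}{\alpha^2}\Big(\frac1{\sqrt W}+\gamma M^2W\Big)}_{\text{calibration}}+\underbrace{\frac{L\gamma M^2}{\alpha}}_{\text{variance}}.$$
> With gradient domination and $\gamma\mu\le1$,
> $$J^\star-\mathbb E J(\theta_T)\le(1-\alpha\gamma\mu/2)^{T-W}+O(\mathcal E/\mu).$$
> The hidden constants are absolute.

Taking $W\asymp\gamma^{-2/3}$ gives $\mathcal E=O(\gamma^{1/3})$. The bias of the world model does not appear. The theorem also needs none of the monotone distortion, finite score set or coverage assumed in [1]. It guarantees convergence, and does not claim a speedup over training on the anchors alone.

### 4.3 The Cost of Recalibration

The world model in Theorem 1(b) has trajectory-dependent noise, and its calibrator has no memory. We now remove both features. Let
$$\hat r=r+\sigma\zeta,\tag{2}$$
where $\zeta\in[-1,1]$ is drawn independently from one fixed nonconstant law of mean zero. Say that *coverage $q$* holds if there are finitely many scores and each has probability at least $q$ throughout $\Theta$.

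> **Theorem 3 (Logarithmic collapse).**
>
> **(a)** Under (2), Assumption 1 and coverage $q$, the pooled flow satisfies
> $$J(\theta(0))-J(\theta(t))\le\min\Big\{\frac{2M^2\sigma^2}{\mu},\ \ 5\sigma+\frac{4\sigma}{q}\log^+(M^2\sigma t)\Big\}.$$
>
> **(b)** Fix the law of $\zeta$, $\varepsilon\in(0,\frac14)$ and $\bar\lambda\in(0,1)$. There are positive constants $M,q,c,c'$, depending only on these, with the following property. For every $\sigma\in(0,\frac1{10}]$ and $\Delta\in[\sigma,1-\varepsilon]$, there is a one-parameter policy on six trajectories that satisfies Assumption 1 with $\Delta=c'M^2\sigma^2/\mu$, has coverage $q$, and starts at its optimum $J^\star=1-\varepsilon/2$.
>
> Run the sampled algorithm on it with any weights $\lambda_t\le\bar\lambda$ and any memory $W\in[\gamma^{-1/2},\infty]$. With probability tending to one as $\gamma\to0$, for all $1\le t\le\exp(\gamma^{-1/4})$ the iterates stay in $\Theta$ and
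> $$J^\star-J(\theta_t)\ge\min\{\Delta,\ c\,\sigma\log(\sigma\gamma t)\}-\sigma .$$
> The same bound holds for the pooled flow, with its time in place of $\gamma t$.

The two bounds match term by term, up to constants and an additive $O(\sigma)$. With $\Delta=1-\varepsilon$, the score falls to at most $\varepsilon/2+\sigma$. By contrast, the proof of (a) shows that a flow whose map is fit once and then frozen loses at most $4\sigma$. The collapse comes from refitting.

**Remark 1 (Relation to the guarantee of [1]).** The instance in (b) has zero bias, separated score levels and coverage. At $T=\gamma^{-2}$, the bound of [1, Theorem 4] tends to zero with $\gamma$, while the gap stays at least $\Delta-\sigma$. That theorem therefore fails for the calibrator of its Equation (4).

The discrepancy lies in [1, Lemma 11], which averages the predictions at each true score and inverts the result. That is the regression of $\hat r$ on $r$, whereas Equation (4) regresses $r$ on $\hat r$. Our example does not concern the former estimator and does not contradict the experiments of [1].

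## 5 Conclusion

Online Debiasing makes the worst world model safe above an explicit anchor weight, and can make an almost perfect one destructive below it. The anchor weight should therefore be checked against the alignment of the policy as well as against the variances. Our lower bounds are worst-case constructions on a single task. We have not measured the alignment of language model policies, and calibrators shared across tasks need a separate analysis.

## References

[1] X. Yang et al. Scaling automatic research agents via world models. arXiv:2608.12564, 2026.

[2] B. Zadrozny and C. Elkan. Transforming classifier scores into accurate multiclass probability estimates. KDD, 2002.

[3] E. Landesberg and M. Narayan. Causal judge evaluation: Calibrated surrogate metrics for LLM systems. arXiv:2512.11150, 2025.

[4] S. Dandapanthula et al. How to post-train on a surrogate: Envelope sampling mitigates reward hacking. arXiv:2610.11281, 2026.

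[5] E. Gauthier, F. Bach and M. I. Jordan. Explaining and preventing alignment collapse in iterative RLHF. arXiv:2605.04266, 2026.

[6] J. Kleinberg, S. Mullainathan and M. Raghavan. Inherent trade-offs in the fair determination of risk scores. ITCS, 2017.

[7] J. Skalse, N. Howe, D. Krasheninnikov and D. Krueger. Defining and characterizing reward hacking. NeurIPS, 2022.

[8] C. Laidlaw, S. Singhal and A. Dragan. Correlated proxies: A new definition and improved mitigation for reward hacking. ICLR, 2025.

[9] A. Ajalloeian and S. U. Stich. On the convergence of SGD with biased gradients. arXiv:2008.00051, 2020.

[10] E. Frankel, B. Zhu, S. Oh and L. J. Ratliff. ABC-Align: Prediction-powered alignment with adaptive bias control. arXiv:2609.34374, 2026.

[11] C. Moya, E. Thornley and G. Lin. Verifier errors in RLVR: Reward hacking, limits of feedback, and selective control. arXiv:2609.35677, 2026.

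[12] K. Young and R. S. Sutton. Understanding the pathologies of approximate policy evaluation when combined with greedification in reinforcement learning. arXiv:2010.15268, 2020.

[13] C. Nota and P. S. Thomas. Is the policy gradient a gradient? arXiv:1906.07073, 2019.

[14] R. S. Sutton, D. McAllester, S. Singh and Y. Mansour. Policy gradient methods for reinforcement learning with function approximation. NeurIPS, 1999.

[15] T. Robertson, F. T. Wright and R. L. Dykstra. *Order Restricted Statistical Inference*. Wiley, 1988.

## Appendix A: Proofs

We prove the results in order and defer four auxiliary lemmas to A.5. For random variables, $\|\cdot\|_2$ is the $L^2$ norm. We write $\operatorname{iso}(X\mid Y)$ for the $L^2$ projection of $X$ onto the nondecreasing functions of $Y$.

### A.1 Warm-up: Theorem 1(a) and Corollary 1

For any $f$, put $F=f(\hat r)$ and $D=\operatorname{Var}F-\operatorname{Cov}(r,F)$, both under $P_\theta$. Then
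$$\operatorname{Var}(F-r/2)=\tfrac14\operatorname{Var}r+D .$$
The variable $\psi=\nabla J\cdot s$ has mean zero and satisfies $\mathbb E[\psi r]=\|\nabla J\|^2$. Where $\chi(\theta)\ge\chi$, it also satisfies $\|\psi\|_2\sqrt{\operatorname{Var}r}\le\|\nabla J\|^2/\chi$. By Cauchy–Schwarz,
$$
\begin{aligned}
\nabla J\cdot G_\lambda(\theta,f)&=\tfrac{1+\lambda}2\,\mathbb E[\psi r]+(1-\lambda)\,\mathbb E[\psi(F-r/2)]\\
&\ge\alpha\|\nabla J\|^2-\|\psi\|_2\sqrt{D^+}.
\end{aligned}\tag{3}
$$
The isotonic fit to $P_\theta$ has $D=0$ by Lemma 1(ii). This proves Theorem 1(a).

For the corollary, write $r-J=v\cdot s$ and $y=\mathcal F^{1/2}v$. Then $\nabla J=\mathcal Fv$, and
$$\chi(\theta)=\frac{y^\top\mathcal Fy}{\|y\|\,\|\mathcal Fy\|}\ge\frac{2\sqrt\kappa}{1+\kappa}$$
by the Kantorovich inequality on the range of $\mathcal F$. Substituting into $\lambda^\star$ gives the formula. The construction in A.2 is realizable with condition number at most $\kappa$, so it proves sharpness. ∎

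### A.2 Proof of Theorem 1(b)

Locally, our world model ranks trajectories along the direction that makes (3) tight. A rounding step keeps its values near $r$, and rare outliers make it unbiased. We then show that the flow spends little time near the rounding boundaries.

*Step 1, the policy.* Define $\kappa>1$ by $\chi=2\sqrt\kappa/(1+\kappa)$. Choose $\varphi\in(0,\pi/2)$ with $\cos\varphi>\chi$ and $\lambda<\lambda^\star(\cos\varphi)$. Set
$$A=\begin{pmatrix}\cos^2\varphi&-\sin\varphi\cos\varphi\\-\sin\varphi\cos\varphi&1+\sin^2\varphi\end{pmatrix},\qquad \omega=\big(\sin\tfrac\varphi2,\ \cos\tfrac\varphi2\big).$$
The eigenvalues of $A$ are $1\pm\sin\varphi$. Their ratio $\kappa_0$ satisfies $2\sqrt{\kappa_0}/(1+\kappa_0)=\cos\varphi$, so $\kappa_0<\kappa$.

Let $N$ be a large integer and $\delta=N^{-7}$. A trajectory is a point $z\in[0,1/\delta]\times\mathbb R$, with score $r=\delta z_1$. The policy is $\mathcal N(m,I)$ conditioned on this strip, where $m=A^{1/2}\theta$. It is log-linear with $s=A^{1/2}(z-\mathbb Ez)$, so the score is realizable.

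We work in the band $\delta m_1\in[\varepsilon/4,1-\varepsilon/4]$. Every $o(1)$ below is uniform over this band as $N\to\infty$. By rejection sampling, we can couple $z$ with $Z\sim\mathcal N(0,I)$ so that
$$\Pr(z\ne m+Z)=o(1),\qquad \|z-m-Z\|_2=o(1).$$
Hence $J=\delta m_1+o(1)$ and $\mathcal F=A+o(1)$. For large $N$ the condition number is at most $\kappa$, and so $\chi(\theta)\ge\chi$ by A.1.

*Step 2, the world model.* Define
$$S(z)=e_1\cdot A^{-1}z,\qquad j(z)=\lfloor S(z)/N^2\rfloor,\qquad \Lambda_j=N^4(j+N\mathbb Z).$$
Let $\lfloor x\rfloor_j$ be the largest point of $\Lambda_j$ not exceeding $x$. With $\Phi$ the standard normal distribution function, put
$$y(z)=\delta\big(\lfloor z_1\rfloor_{j(z)}+\Phi(\omega\cdot z)\big).$$
Then $|y-r|\le\delta N^5=N^{-2}$. The world model returns $y$ with probability $1-1/N$, and $y+N(r-y)$ otherwise. It is exactly unbiased, and it is $\sigma$-accurate once $N\ge1/\sigma$.

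*Step 3, a clock that always advances.* After rescaling time by $\delta$, the fresh flow is $\dot m=Au(m)$, where
$$u(m)=\operatorname{Cov}\big(z,\ \lambda z_1+(1-\lambda)F\big),\qquad F=\operatorname{iso}(z_1\mid\hat r).$$
The law of $(z,\hat r)$ is continuous in $m$ in total variation. By Lemma 2, $u$ is continuous, so solutions exist.

Conditioning a Gaussian on an interval does not increase its variance. With Lemma 1(ii), this gives $\operatorname{Cov}(z_1,F)=\operatorname{Var}F\le\operatorname{Var}z_1\le1$, and hence $\|u\|\le1$. In the band $\operatorname{Var}z_1\ge\frac12$, so
$$\|\dot m\|\le2,\qquad \frac{d}{dt}S(m)=u_1\in[\lambda/2,\,1].\tag{4}$$

*Step 4, descent at clean points.* Call $m$ *clean* if $S(m)$ is at distance at least $N$ from $N^2\mathbb Z$, and $m_1$ is at distance at least $N$ from $\Lambda_{j(m)}$. At a clean point, with probability $1-o(1)$, the prediction equals
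$$Y^*=\delta\big(\lfloor m_1\rfloor_{j(m)}+\Phi(\omega\cdot m+\omega\cdot Z)\big).$$
This is a strictly increasing function of $\omega\cdot Z$. The conditional mean $\mathbb E[Z_1\mid\omega\cdot Z]=\omega_1\,\omega\cdot Z$ is increasing too, so it equals $\operatorname{iso}(Z_1\mid Y^*)$.

Lemma 2, with $N\to\infty$ and then $B\to\infty$, gives $\|F-m_1-\omega_1\,\omega\cdot Z\|_2=o(1)$. Therefore $u=\lambda e_1+(1-\lambda)\omega_1\omega+o(1)$. Since $Ae_1=\cos\varphi\,(\cos\varphi,-\sin\varphi)$,
$$\dot m_1=\frac{\cos\varphi}{2}\big[(1+\lambda)\cos\varphi-(1-\lambda)\big]+o(1).$$
The bracket is negative because $\lambda<\lambda^\star(\cos\varphi)$. So $\dot m_1\le-2b$ at clean points, for some $b>0$ independent of $N$.

*Step 5, most times are clean.* Take a time interval of length $N^3$ that starts with $\delta m_1\in[\varepsilon/2,1-\varepsilon/2]$. By (4), $m_1$ moves by at most $2N^3$, so the flow stays in the band. The clock advances by at most $N^3$.

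The clock comes within $N$ of at most $N+2$ multiples of $N^2$. This takes total time at most $4N(N+2)/\lambda$.

The coordinate $m_1$ comes within $N$ of at most one point of $N^4\mathbb Z$. That point lies in $\Lambda_j$ for exactly one residue of $j$ modulo $N$. The index $j(m)$ takes at most $N+1$ consecutive values, so at most two of them have this residue. These take total time at most $4N^2/\lambda$.

The flow is therefore clean except for time $O(N^2)$, and $m_1$ falls by at least $bN^3$ over the interval. Start at $\delta m_1=1-\varepsilon/2$ and repeat until $\delta m_1\le\varepsilon/2$. Since $J=\delta m_1+o(1)$, the claim follows. ∎

### A.3 Proof of Theorem 2

We bound the defect $D$ in (3) and then apply smoothness.

*Step 1, the defect.* For laws of $(\hat r,r)$, let $d(P,Q)$ be the supremum of $|P(E)-Q(E)|$ over products $E$ of two upper half-lines. Let $f:\mathbb R\to[0,1]$ be nondecreasing. Each of $f$, $f^2$, $r$ and $fr$ is an average of indicators of such sets. Hence
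$$D=\mathbb Ef^2-\mathbb E[fr]-(\mathbb Ef)^2+\mathbb Ef\,\mathbb Er$$
changes by at most $6d(P,Q)$ between $P$ and $Q$. The defect of $f_t$ is zero under the empirical law $\hat P_t$ of its window. Its defect under $P_{\theta_t}$ therefore satisfies $D_t^+\le6d(\hat P_t,P_{\theta_t})$.

Let $t\ge W$. Since $\|\hat g\|\le M$ and $\|s\|\le M$, every $P_{\theta_u}$ with $t-W\le u\le t$ is within $\gamma M^2W$ of $P_{\theta_{t-W}}$ in total variation. Couple each anchor pair in turn, maximally given the past, with a draw from $P_{\theta_{t-W}}$. These draws are i.i.d. given the history at step $t-W$.

For a class of fixed VC dimension, the expected uniform deviation of $k$ i.i.d. samples is $O(k^{-1/2})$. Our sets form such a class, so
$$\mathbb ED_t^+=O\big(W^{-1/2}+\gamma M^2W\big).$$

*Step 2, ascent.* The coefficient $\alpha$ increases with $\lambda$, and $\|\psi\|_2\le M\|\nabla J\|$. Young's inequality turns (3) into
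$$\nabla J\cdot G_{\lambda_t}\ge\frac\alpha2\|\nabla J\|^2-\frac{M^2D_t^+}{2\alpha}.$$
By smoothness and (1),
$$\mathbb E_tJ(\theta_{t+1})\ge J(\theta_t)+\frac{\alpha\gamma}4\|\nabla J(\theta_t)\|^2-\frac{\gamma M^2D_t^+}{2\alpha}-\frac{L\gamma^2M^2}2 .$$
Summing over $W\le t<T$ and using $J\in[0,1]$ gives the first claim. Applying gradient domination and unrolling gives the second. ∎

### A.4 Proof of Theorem 3

Write $c_t(\ell)=\mathbb Ef_t(\ell+\sigma\zeta)$ for the mean calibrated reward of the score $\ell$, with $f_t$ held fixed.

**Part (a).** Lemma 1(iii) gives $|c_t(\ell)-\ell|\le2\sigma$. Hence
$$\dot J\ge\|\nabla J\|\big(\|\nabla J\|-2M\sigma\big)\ge-M^2\sigma^2 .$$
The middle expression is positive when $J^\star-J>2M^2\sigma^2/\mu$, which proves the first bound. The last inequality shows that the loss up to time $t_0=1/(M^2\sigma)$ is at most $\sigma$.

Between times $t$ and $t'>t$, the unnormalized pooled mass of each score grows by a factor in $[1,\,1+(t'-t)/(qt)]$. By Lemma 3, $c_t$ is locally Lipschitz in $t$, with $|\partial_tc_t|\le4\sigma/(qt)$.

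The function $\Psi(t)=\mathbb E_{\theta(t)}[\lambda r+(1-\lambda)c_t(r)]$ is within $2\sigma$ of $J$. For almost every $t$,
$$\dot\Psi=\|\dot\theta\|^2+(1-\lambda)\,\mathbb E[\partial_tc_t(r)]\ge-\frac{4\sigma}{qt}.$$
Integrating from $t_0$ proves the second bound. For a frozen map $\dot\Psi\ge0$, so the loss is at most $4\sigma$.

**Part (b).** We run the cycle of Section 3.3 on two pairs, out of phase, so that one of them always pushes $\theta$ forward.

*Step 1, the instance.* Choose $p\in(0,1)$ with $\Pr(\zeta\ge p)\ge p$ and $\Pr(\zeta\le0)\ge p$. Set
$$h=p\sigma,\qquad w_+=\frac\varepsilon8,\qquad w_-=\frac{pw_+}{40},\qquad \beta=hw_-,\qquad \nu=\frac{(1-\bar\lambda)\beta}4 .$$
Thus $\nu=c_0\sigma$ for a constant $c_0<10^{-3}$. The six scores are $0$, $1$, and the pairs $\{\ell_j,\ell_j+h\}$ with $\ell_j=j/3$ for $j=1,2$.

Fix smooth $18$-periodic functions $x$ and $w$, with $|x'|\le1$ and $|w'|\le2w_+$, as follows.

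| Interval | $x$ | $w$ |
|---|---|---|
| $[-1,10]$ | falls from $\frac34$ to $\frac14$, with $x'\le-\frac1{20}$ on $[0,9]$ | $w_+$ |
| $[10,13]$ | $\frac14$ | falls to $w_-$, changing only on $[11,12]$ |
| $[13,14]$ | rises to $\frac34$ | $w_-$ |
| $[14,17]$ | $\frac34$ | rises to $w_+$, changing only on $[15,16]$ |

Let $K=\lfloor\Delta/\nu\rfloor-2$ and $\Theta=[-1,K+2]$. Let $\rho(\theta)$ be smooth with $0\le\rho'\le1$, equal to $\theta$ for $\theta\le K$, and constant for $\theta\ge K+1$. Put
$$(x_1,w_1)=(x,w)(\rho),\qquad (x_2,w_2)=(x,w)(\rho+9).$$
Pair $j$ receives mass $w_j$, of which the fraction $x_j$ is on its higher score. Split the remaining mass between the scores $0$ and $1$ so that
$$J(\theta)=1-\frac\varepsilon2-\nu H(\theta),\qquad H(\theta)=\sqrt{1+\theta^2}-1 .$$
Training starts at the optimum $\theta_0=0$.

On $\Theta$ we have $\nu H\le\Delta$, so $J\in[\varepsilon/2,1-\varepsilon/2]$. The pairs have total mass at most $\varepsilon/4$, so the scores $0$ and $1$ each have mass at least $\varepsilon/4$. Coverage therefore holds with $q=w_-/4$. The derivatives of all six probabilities are bounded independently of $\sigma$ and $\Delta$, which gives $M$.

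Finally, $|H''|\le1$ and $H'^2\ge H/(1+H)$. So Assumption 1 holds with $L=\nu$ and $\mu=\nu^2/(4\Delta)$, and $\Delta=c'M^2\sigma^2/\mu$ with $c'=c_0^2/(4M^2)$.

Call $[i,i+1]$ a *gate* if $i\equiv2$ or $6\pmod 9$. On $[-1,K]$, both masses are constant off the gates. On a gate $[i,i+1]$ only one mass $w_j$ changes, and the corresponding $x_j$ is constant on $[i-1,i+2]$. No two gates are adjacent.

*Step 2, concentration.* Put $t_1=\lceil\gamma^{-1/2}\rceil$ and $\eta=\min\{\nu/(12M),\,pq/640\}$. With probability tending to one, the following hold for all steps $t'<t\le\exp(\gamma^{-1/4})$.

- **(E1)** $\big|\gamma\sum_{t'\le k<t}(\hat g_k-\mathbb E_k\hat g_k)\big|\le\frac18+\frac{\nu\gamma}4(t-t')$.
- **(E2)** If $t-t'\ge t_1$, the frequency of each score among the anchors of steps $[t',t)$ is within $\eta$ of its average probability over those steps.
- **(E3)** If $t-t'\ge t_1$, the empirical distribution function of the noise among those anchors, at each score, is uniformly within $\eta$ of the true one.

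For one interval, Azuma's inequality bounds the failure probability of (E1) by $2e^{-\nu/(64M^2\gamma)}$, and that of (E2) by $e^{-\Omega(t_1)}$.

For (E3), draw an i.i.d. list of noises for each score in advance, and use its entries in order. Under (E2), the interval uses a consecutive stretch of at least $qt_1/2$ entries of each list. By the Dvoretzky–Kiefer–Wolfowitz inequality, each such stretch fails with probability $e^{-\Omega(t_1)}$. There are only $e^{O(\gamma^{-1/4})}$ intervals and stretches, so a union bound suffices.

We work on this event, with $\gamma$ so small that $\gamma Mt_1\le\frac18$.

*Step 3, the drift.* Let $t\ge t_1$. Let $\hat x_j$ be the fraction of higher scores among the samples of pair $j$ in the calibration pool. Lemma 4 gives $k_j\in[ph,h]$ such that
$$B_t:=\sum_\ell\big(c_t(\ell)-\ell\big)\,\partial_\theta\pi_\theta(\ell)=\sum_{j}k_j\big[(\hat x_j-x_j)w_j'-w_jx_j'\big]+e_t,$$
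where $|e_t|\le3\eta M\le\nu/4$. By (1), the drift is $\mathbb E_t\hat g_t=(1-\frac1n)\big(J'+(1-\lambda_t)B_t\big)$.

At every point of $[-1,K]$, one pair has $w_j=w_+$ and $x_j'\le-\frac1{20}$. The other has $x_j'\le0$ or $w_j=w_-$. Therefore
$$-\sum_jk_jw_jx_j'\ge\frac{phw_+}{20}-hw_-=\beta .$$
The term containing $w_j'$ vanishes off the gates. On a gate it is at most $\beta/4$ in absolute value, provided that $|\hat x_j-x_j|\le p/320$ for the pair whose mass changes. In either case $B_t\ge\beta/2$. Since $|J'|\le\nu$,
$$\mathbb E_t\hat g_t\ge\nu/2 .\tag{5}$$
On $[K+1,K+2]$ the pairs are constant and $J'\le-3\nu/4$, so the drift there is at most $-\nu/4$.

*Step 4, no way back.* Call an integer $i\in[0,K]$ a *checkpoint* if $[i-1,i]$ is not a gate. Suppose that $\theta\ge i-\frac18$ at some step $t'\ge t_1$. We claim that $\theta\ge i-\frac14$ from then on.

Every stretch spent below $i$ from step $t'$ on begins at or above $i-\frac18$, since steps have length at most $\frac18$. Inequality (5) holds on $[i-1,i]$ whatever the values of $\hat x_j$. By (E1), the stretch cannot lose more than another $\frac18$. This proves the claim.

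The claim applies to $i=0$ at step $t_1$. The mirrored argument gives $\theta\le K+\frac54$. So the iterates stay in $\Theta$.

*Step 5, every gate opens.* Let $T_0=t_1$. For a checkpoint $i\ge1$, let $T_i$ be the first step with $\theta\ge i$. Consecutive checkpoints $i<i'$ differ by at most two. Between $T_i$ and $T_{i'}$, the iterate lies in $[i-\frac14,i']$.

If this range contains a gate, then the relevant $x_j$ is constant on the whole range. At step $t$, at most a fraction $T_i/t$ of the pool predates $T_i$, for any $W$. Pair $j$ makes up at least a fraction $q$ of the pool. By (E2),
$$|\hat x_j-x_j|\le\frac{T_i/t+\eta}{q}\le\frac p{320}\qquad\text{once } t\ge C_1T_i,\quad C_1:=\frac{640}{pq}.$$
With or without a gate, (5) thus holds from step $C_1T_i$ until $T_{i'}$. The distance to cover is at most $\frac94$, so (E1) gives
$$T_{i'}\le C_1T_i+\frac{10}{\nu\gamma}.$$
By induction, $T_i\le C_2^{\,i}/(\nu\gamma)$ with $C_2=C_1+10$. For small $\gamma$, all these times lie within the horizon of Step 2.

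When $\nu\gamma t\ge1$, Step 4 now gives $\theta_t\ge\min\{K,\log_{C_2}(\nu\gamma t)\}-\frac94$. Since $H(\theta)\ge\theta-1$,
$$J^\star-J(\theta_t)\ge\min\{\Delta,\ \nu\log_{C_2}(\nu\gamma t)\}-7\nu ,$$
and this bound is trivial when $\nu\gamma t<1$. The theorem follows with $c=c_0/\log C_2$, because $c_0\big(7+\log(1/c_0)\big)\le1$.

For the pooled flow, repeat Steps 3–5 with $T_0=0$ and no sampling errors. ∎

### A.5 Auxiliary Lemmas

The first lemma collects classical properties of isotonic regression [15], which are used throughout.

**Lemma 1.** Let $F=\operatorname{iso}(X\mid Y)$.

(i) $\mathbb E[(X-F)u(Y)]\le0$ for every nondecreasing $u$ with $u(Y)\in L^2$.

(ii) $\mathbb E[X\mid F]=F$.

(iii) If $X\in[a,b]$, then $F\in[a,b]$. If $|X-Y|\le\sigma$, then $|F-Y|\le\sigma$.

*Proof.* For (i), compare $F$ with $F+tu(Y)$ as $t\downarrow0$. For (ii), compare it with $F\pm tv(F)$, which is nondecreasing in $Y$ for bounded Lipschitz $v$ and small $t$. For (iii), clipping $F$ to the stated bounds preserves monotonicity and does not increase the error, and the projection is unique. ∎

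The second lemma shows that rare outliers in the prediction barely affect the fit, however large they are. It lets the world model of A.2 be unbiased.

**Lemma 2.** Suppose that $\Pr(Y\ne Y^*)\le\eta$, and let $X^*_B$ be $X^*$ clipped to $[-B,B]$. Then
$$\|\operatorname{iso}(X\mid Y)-\operatorname{iso}(X^*\mid Y^*)\|_2\le\|X-X^*\|_2+2\|X^*-X_B^*\|_2+2\big(B\sqrt\eta\,\|X^*\|_2\big)^{1/2}.$$

*Proof.* Projections are nonexpansive, so at the cost of the first two terms we may replace both $X$ and $X^*$ by $V=X_B^*$. Write the two fits as $F=f(Y)$ and $F^*=f^*(Y^*)$, with $|f|,|f^*|\le B$.

Lemma 1 gives $\mathbb E[(V-F)(f^*(Y)-F)]\le0$. Also $\|f^*(Y)-F^*\|_2\le2B\sqrt\eta$ and $\|V-F\|_2\le\|X^*\|_2$. Hence
$$\mathbb E[(V-F)(F^*-F)]\le2B\sqrt\eta\,\|X^*\|_2 .$$
Adding the symmetric inequality gives $\|F-F^*\|_2^2\le4B\sqrt\eta\,\|X^*\|_2$. ∎

The third lemma limits how fast a pooled fit can move. It is the source of the logarithm in Theorem 3(a).

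**Lemma 3.** Let $P,P'$ be laws of $(\hat r,r)$ with $|\hat r-r|\le\sigma$. Suppose that $dP'/dP\in[a,\,a(1+\eta)]$ for some $a>0$. Then their isotonic fits satisfy $|f-f'|\le4\sigma\eta$ almost surely.

*Proof.* Let $v<v'$ be such that $E=\{f\le v,\ f'\ge v'\}$ has positive probability. We have
$$\mathbf 1_E=\mathbf 1\{f>v\text{ or }f'\ge v'\}-\mathbf 1\{f>v\}=\mathbf 1\{f'\ge v'\}-\mathbf 1\{f>v\text{ and }f'\ge v'\}.$$
Apply Lemma 1(i) and (ii) to the first form under $P$, and to the second under $P'$. This gives $\mathbb E_P[r\mid E]\le v$ and $\mathbb E_{P'}[r\mid E]\ge v'$.

By Lemma 1(iii), $r\in[v-2\sigma,v+2\sigma]$ on $E$. The two conditional laws on $E$ are within $\eta$ in total variation. Hence $v'-v\le4\sigma\eta$. Let $v,v'$ range over the rationals, and then exchange $P$ and $P'$. ∎

The last lemma computes how the fit values a pair. It supplies the drift in Theorem 3(b).

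**Lemma 4.** In the instance of A.4, let $f$ be fit to a pool containing all six scores. Suppose that at each score, the noise distribution function in the pool is uniformly within $\eta\ge0$ of the true one. Put $c(\ell)=\mathbb Ef(\ell+\sigma\zeta)$. Then there are $k_j\in[ph,h]$ such that, with error at most $3\eta$ in each equation,
$$c(0)=0,\qquad c(1)=1,\qquad c(\ell_j)=\ell_j+k_j\hat x_j,\qquad c(\ell_j+h)=\ell_j+h-k_j(1-\hat x_j).$$

*Proof.* Since $3\sigma<\frac13$, the predictions for $0$, the first pair, the second pair and $1$ occupy four disjoint intervals in this order. Fit each interval separately. By Lemma 1(iii), the four fits join into a nondecreasing function, which is therefore the global fit. So on the pool, $f$ is exact at the scores $0$ and $1$. On the samples of pair $j$, it takes values in $[\ell_j,\ell_j+h]$ and has mean $\ell_j+h\hat x_j$.

Fix a pair and drop the index. Let $\tilde f$ be $f$ clipped to $[\ell,\ell+h]$, define $\tilde c$ from it as $c$ is defined from $f$, and put $v=\tilde f(\ell+h)$. By the choice of $p$,
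$$\tilde c(\ell)\ge\ell+p(v-\ell),\qquad \tilde c(\ell+h)\le\ell+h-p(\ell+h-v).$$
Since $\tilde c$ is nondecreasing, $k:=h-\tilde c(\ell+h)+\tilde c(\ell)$ lies in $[ph,h]$.

At each score, the pool mean and the true mean of a nondecreasing $[0,1]$-valued function differ by at most $\eta$. This proves the claims at $0$ and $1$. It also gives
$$\big|(1-\hat x)\,\tilde c(\ell)+\hat x\,\tilde c(\ell+h)-\ell-h\hat x\big|\le\eta ,$$
which rearranges to the two remaining formulas for $\tilde c$, with error $\eta$. Finally, $f=\tilde f$ on the samples of the pair, so $|c-\tilde c|\le2\eta$ at both of its scores. ∎
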